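# TIGHT BOUNDS ON FINITE DOMINATING SETS FOR THE EXTENSIVE 1-MEDIAN PROBLEM WITH RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extensive 1-median with radius is a ball in a network that minimizes a linear price for its radius plus the weighted sum of its distances to the vertices. Nhan, Hung and Nguyen gave a finite dominating set of size $O(mn^2)$ for networks with $n$ vertices and $m$ edges. We prove that the smallest set containing an optimal ball for every price has worst-case size $\Theta((m-n+2)n^2)$, for all $n-1\le m\le\binom n2$. The lower bound holds with unit weights if $m\ge n$, and on planar networks if $m\le 3n-6$. On weighted trees, it shows that following the optimal center while the radius grows can take quadratically many steps. For a single price we give two reductions. An $O(n^{2-\varepsilon})$ algorithm on planar networks would decide CNF formulas with $N$ variables and polynomially many clauses of unbounded width in $2^{(1-\varepsilon/2)N+o(N)}$ time. Also, 3SUM reduces in near-linear time to the problem on forests with one additional vertex.

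**Keywords:** extensive facility, median problem, finite dominating set, $k$-centrum, lower bound.

**Mathematics Subject Classification:** 90B10, 90B80, 90C35, 68Q17.

## 1. INTRODUCTION

### 1.1. LITERATURE REVIEW

Many network location problems are solved by listing a finite dominating set, that is, a finite set of candidates known to contain an optimal solution; see Hooker *et al.* [9]. Often one set serves a whole family of objectives. For the cent-dians, which combine the median with the unweighted center, $O(mn)$ points serve every value of the parameter (see [7, 8]). For the much larger family of ordered medians, Nickel and Puerto [12] gave a set of $O(mn^2)$ points.

Nhan *et al.* [11] studied a ball-shaped facility whose radius is bought at a given unit price. They obtained a dominating set of size $O(mn^2)$ that does not depend on the price, and from it an $O(mn^3)$ algorithm. On trees they proposed to increase the radius from zero while following an optimal center, and they stated a linear running time.

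Their model is another one-parameter family between the median and the center. Minimizing over the radius gives the conditional median of Ogryczak and Zawadzki [14]. For unit weights and an integer price $k\le n$, it gives the sum of the $k$ largest distances (see [13]), which is the $k$-centrum objective of Slater [16]. Kalcsics *et al.* [10] solve this last case in $O(mn\log n)$ time. One might therefore expect far fewer than $mn^2$ candidates to suffice, as they do for cent-dians.

We show that this is not so, and we determine the worst-case number of candidates at every edge density. We know of no earlier lower bound of this order for the conditional median. These results are unconditional.

We also consider the running time for one price. The classical 1-median of a planar network can be found in truly subquadratic expected time (see Cabello [5]). Abboud *et al.* [1] gave quadratic reductions to certain planar cut and clustering problems, and we give one to the present location problem. Refutations of the 3SUM hypothesis and of the exponential time hypotheses have recently appeared; see [3] and the account in [4, Section 1.3]. We therefore state these results as reductions, and the planar one starts from clauses of *unbounded* width. We know of no $2^{(1-\delta)N}$ algorithm, with a fixed $\delta>0$, for all such formulas of polynomial size.

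### 1.2. PROBLEM SETTING

Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $m$ edges, positive edge lengths and positive vertex weights $w_v$. Its cyclomatic number is $\nu:=m-n+1$. Write $z^+:=\max\{z,0\}$. A *facility* $(x,r)$ has a center $x$, which is a vertex or an interior point of an edge, and a radius $r\ge0$. For a price $\alpha>0$, its cost is

$$F_\alpha(x,r):=\alpha r+\sum_{v\in V}w_v\,(d(v,x)-r)^+ .$$

This is the objective of [11] with the second coefficient scaled to one. Its minimizers are the *extensive 1-medians*. We also put

$$g(r):=\min_x\sum_{v\in V} w_v(d(v,x)-r)^+ .$$

Let $D(G)$ be the least size of a set of facilities that contains a minimizer of $F_\alpha$ for every $\alpha>0$. The set may depend on the lengths and the weights, so a lower bound on $D(G)$ applies to every dominating set that is independent of the price.

We shall use the following inequality. If $0\le y_v\le w_v$ and $\sum_v y_v=\alpha$, then

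$$F_\alpha(x,r)\ \ge\ \alpha r+\sum_v y_v(d(v,x)-r)=\sum_v y_v\,d(v,x). \tag{1.1}$$

Section 2 proves that the largest value of $D(G)$ is $\Theta(\nu n^2)$ for $\nu\ge1$. Section 3 proves that it is $\Theta(n^2)$ on weighted trees. Section 4 contains the two reductions.

## 2. ON GENERAL GRAPHS

We first refine the count in [11, Section 2].

**Proposition 2.1.** *Every network satisfies $D(G)\le(6\nu+3)n^2$.*

*Proof.* Fix $\alpha$ and an edge $(s,t)$ of length $\ell$ that contains an optimal center. For the point at distance $\lambda$ from $s$ along the edge, put $p=r-\lambda$ and $q=r-\ell+\lambda$. The term of $v$ in $F_\alpha$ is
$$w_v\big(\min\{d(v,s)-p,\ d(v,t)-q\}\big)^+.$$
The minimizers on this edge form a compact subset of the $(p,q)$-plane. Let $(x,r)$ be an extreme point of its convex hull. Then $F_\alpha$ is not concave on any feasible segment with $(x,r)$ in its interior, since it would be constant there.

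If $x$ is a vertex, varying $r$ shows that $r=d(x,v)$ for some $v$. There are at most $n^2$ such facilities.

If $x$ is interior, then $r>0$, because $F_\alpha(\cdot,0)$ is concave on the edge. Some vertex $u$ has distance exactly $r$ from $x$ along a shortest path through $s$, since otherwise every term is locally concave in $p$. Likewise, some vertex $v$ has distance $r$ along a shortest path through $t$. The pair $(u,v)$ and the oriented edge determine $(x,r)$.

We count the edges that can occur for a fixed pair $(u,v)$. Choose shortest path trees from $u$ and from $v$. At most $2\nu$ edges are missing from one of them. If $(s,t)$ belongs to both, then
$$d(u,s)<r<d(v,s)\qquad\text{and}\qquad d(v,t)<r<d(u,t).$$
So the edge joins the set of vertices strictly closer to $u$ to the set of those strictly closer to $v$. These sets are disjoint and induce connected subgraphs, hence at most $\nu+1$ edges join them. The total number of candidates is at most $n^2+2(3\nu+1)n^2$. $\square$

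For the lower bounds we turn functions of $p$ and $q$ into networks. A *scheme* consists of two disjoint connected networks $S$ and $T$, a nonempty set of *bridges* $e=(s_e,t_e)\in V(S)\times V(T)$ with real numbers $\theta_e$, and a list of *clients*. Each client has a real parameter $a$ and a term of one of three kinds, where $\pi\in V(S)$ and $\rho\in V(T)$:

- a *left* client has the term $(a+d_S(s_e,\pi)-p)^+$;
- a *right* client has the term $(a+d_T(t_e,\rho)-q)^+$;
- a *middle* client has the term $\min\{a+d_S(s_e,\pi)-p,\ -a+d_T(t_e,\rho)-q\}$.

The middle clients are partitioned into *arcs*. The clients of one arc have the same $\pi,\rho$ and distinct parameters.

Let $n_S,n_T,n_M$ be the numbers of left, right and middle clients, and let $W$ be their sum. A real number $\kappa$ is *admissible* if
$$n_M+1\le\kappa\le\min\{n_S,n_T\}-1 .$$
For such $\kappa$ and $(p,q)\in\mathbb R^2$, define
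$$\Phi_e(p,q):=\kappa(p+q+\theta_e)+\text{the sum of all client terms}.$$

Let $\Delta\ge1$ bound all $|a|$, all $|\theta_e|$ and all distances between vertices within $S$ or within $T$. Put $L:=12W\Delta$ and $H:=WL$. The *network of the scheme* is obtained from $S\cup T$ as follows.

- A bridge $e$ becomes an edge of length $2L+\Delta+\theta_e$.
- A left or right client becomes a leaf at $\pi$ or $\rho$, respectively, with an edge of length $H+\Delta+a$.
- An arc becomes a path of length $4H+2\Delta$ from $\pi$ to $\rho$. Its inner vertices are its clients, at distances $2H+\Delta+a$ from $\pi$ along the path.

All vertices have weight 1. The network does not depend on $\kappa$.

For a center on a bridge $e$, let $\lambda,\lambda'$ be its distances along $e$ to $s_e,t_e$. The *coordinates* of the facility are $(e,p,q)$, where
$$p:=r-\lambda-H-\Delta,\qquad q:=r-\lambda'-H-\Delta .$$
Thus
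$$2r=p+q+\theta_e+2L+2H+3\Delta,\qquad \lambda'-\lambda=p-q. \tag{2.1}$$

**Lemma 2.2.** *Let $\kappa$ be admissible, $\alpha=2\kappa$, and $K:=\kappa(2L+2H+3\Delta)+n_MH$. Then*
$$\min F_\alpha=K+\min_{e,p,q}\Phi_e(p,q).$$
*Every extensive 1-median is centered on a bridge, and its coordinates minimize $\Phi$.*

*Proof.* Replace $\theta_e$ and the constants in all client terms by zero. This changes $\Phi_e$ by at most $3W\Delta$ and leaves
$$\kappa(p+q)+n_S(-p)^++n_T(-q)^+-n_M\max\{p,q\}.$$
By admissibility and $\max\{p,q\}\le p^++q^+$, this expression is at least $|p|+|q|$. It vanishes at the origin. Hence the minimum of $\Phi$ exists, is at most $3W\Delta$, and is attained only where $|p|+|q|\le6W\Delta=L/2$.

Call a point *central* if it lies on a bridge and $\lambda,\lambda'\ge L/2$.

*Case 1. The center $x$ is central.* For $\pi\in V(S)$ we have
$$\lambda+d_S(s_e,\pi)\le \tfrac32L+3\Delta<2L,$$
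whereas a route that crosses a whole bridge or arc has length at least $2L$. So $d(x,\pi)=\lambda+d_S(s_e,\pi)$, and the same holds for $T$.

It follows that the term of a left or right client $v$ equals $(d(v,x)-r)^+$, and that of a middle client equals $d(v,x)-r-H$. By (2.1),
$$F_\alpha(x,r)\ge K+\Phi_e(p,q).$$
Conversely, every triple with $|p|+|q|\le L/2$ describes a facility with a central center. Its ball contains all vertices of $S\cup T$ and no middle client, so equality holds. This proves the assertions among central centers, and shows that $\min F_\alpha\le K+3W\Delta$.

*Case 2. The center $x$ is not central.* Contract $S$ to a vertex $\bar s$ and $T$ to a vertex $\bar t$. On each arc, contract the part within distance $\Delta$ of its midpoint. Shrink the bridges uniformly to length $2L$ and the client leaf edges to length $H$. No distance increases. By symmetry, assume that the image $\bar x$ of $x$ lies on a leaf edge or half arc at $\bar s$, or on a bridge within distance $L/2$ of $\bar s$.

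Choose $y_v\in[0,1]$ equal to 1 on the middle clients, with total $\kappa+1$ on the right clients, with total $\kappa-1-n_M$ on the left clients, and zero elsewhere. Let $\psi$ be the $y$-weighted sum of distances in the contracted network. By (1.1), $F_\alpha(x,r)\ge\psi(\bar x)$. Direct computation gives
$$\psi(\bar s)=K-3\kappa\Delta+2L.$$

On the first half of a bridge, $\psi$ has slope $-2$. Hence $\psi(\bar x)\ge\psi(\bar s)-L$ if $\bar x$ is on a bridge.

Now consider a leaf edge or half arc from $\bar s$ to a vertex $u$, of length $h\ge H$. The $y$-weight at $u$ is at most $\kappa-1$. Moving from $\bar s$ to $u$ increases the distance to every client not at $u$ by at least $h-2L$. Therefore
$$\psi(u)-\psi(\bar s)\ge(\kappa+1)(h-2L)-(\kappa-1)h=2h-2(\kappa+1)L\ge0 .$$
As $\psi$ is concave on each edge, $\psi\ge\psi(\bar s)$ on the whole edge.

In all these situations $F_\alpha(x,r)\ge K-3\kappa\Delta+L>K+3W\Delta$, so $x$ is not optimal. $\square$

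Suppose that the bridges start at vertices $s_1,\dots,s_k$ of $S$, called *sources*. A *table* is a vector $Y\in\mathbb R^k$. A vertex $\pi$ of $S$ is a *port* for $Y$ if $d_S(s_u,\pi)-Y_u$ does not depend on $u$. We use the same words for $T$, with sources $t_v$ and tables $Y'$. Given ports for $Y$ and $Y'$, the functions
$$(a+Y_u-p)^+,\qquad (a+Y'_v-q)^+,\qquad \min\{a+Y_u-p,\ a'+Y'_v-q\}$$
are client terms for the bridges $(s_u,t_v)$, for any real $a,a'$. For the last function this holds up to an additive constant.

Any list of tables has ports in a complete bipartite graph between the sources and the ports: use lengths $Z+Y_u$ with $Z$ large. For planar networks we use a grid. Such grids are known from Abboud and Dahlgaard [2] and Chang and Ophelders [6], and we include the short proof.

**Lemma 2.3.** *Let $Y^0,\dots,Y^h\in\mathbb R^k$ be tables such that $Y^j_u-Y^{j-1}_u$ is nonincreasing in $u$ for every $j\ge1$. They have ports in a $k\times(h+1)$ grid with $k$ added leaves as sources. The sources and ports lie on the outer face.*

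*Proof.* Take $Z>2\max|Y^j_u|$ and $\Gamma:=2(h+1)Z$. The edge from $(u,j-1)$ to $(u,j)$ gets length $Z+Y_u^j-Y_u^{j-1}$. Vertical edges get length $\Gamma$, which exceeds the length of every row. Attach $s_u$ to $(u,0)$ by an edge of length $(k-u+1)\Gamma+Y^0_u$, and let $\pi_j:=(1,j)$.

A shortest path from $(u,0)$ to $\pi_j$ has exactly $u-1$ vertical edges, so it stays in rows $1,\dots,u$. Among these rows, row $u$ is cheapest between any two consecutive columns. Hence $d(s_u,\pi_j)=Y^j_u+k\Gamma+jZ$. $\square$

We now construct functions with many local minima whose costs, plotted against their radii, lie on one parabola. Each will be optimal for its own price. The starting point is the identity
$$4p^2+4q^2-2(p-q)^2=2(p+q)^2.$$
Left and right clients will supply its convex terms, and middle clients its concave term.

Let $\|z\|$ be the distance from $z$ to the nearest integer, and set
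$$I(z):=z^2+\|z\|-\|z\|^2,\qquad J(z):=z^2-\|z\|^2=\max_{h\in\mathbb Z}(2hz-h^2).$$
Both functions are convex and piecewise linear with integer slopes. The breakpoints of $I$ are the integers, and those of $J$ are the half-integers.

Fix integers $1\le k,l\le N$ and a small $\varepsilon>0$. Put
$$\gamma:=1+\varepsilon,\qquad \delta:=1-3\varepsilon-2\varepsilon^2,\qquad \tau:=2+2\gamma .$$
For $e=(u,v)$ with $1\le u\le k$ and $1\le v\le l$, put
$$\xi_u:=\frac{\varepsilon u}{N+1},\qquad \eta_v:=\frac{\varepsilon v}{(N+1)^2},\qquad \theta_e:=\xi_u+\eta_v,\qquad \sigma:=p+q+\theta_e .$$
On the rectangle $R:=[0,\gamma N]\times[0,N]$ define
$$\begin{aligned}\Psi_e(p,q):={}&3\gamma I\Big(\frac p\gamma\Big)+\delta J\Big(\frac{p+\tau\xi_u}{\delta}\Big)+3I(q)+J(q+\tau\eta_v)\\&-\tfrac18J\big(4(p-q+\xi_u-\gamma\eta_v)\big)+2\theta_e^2 .\end{aligned}\tag{2.2}$$

A *main point* is a triple $(e,\gamma i,j)$ with $i,j\in\{0,\dots,N\}$. At a main point,
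$$\sigma=i+j+\varepsilon\Big(i+\frac u{N+1}+\frac v{(N+1)^2}\Big).$$
If $\varepsilon(N+1)<1$, then the $kl(N+1)^2$ main points have distinct values of $\sigma$, all in $[0,2N+1]$. They also have distinct pairs $(e,p-q)$.

**Lemma 2.4.** *For sufficiently small $\varepsilon>0$, every main point is the unique minimizer of $\Psi_e(p,q)-4\sigma^*\sigma$ over all $e$ and $(p,q)\in R$, where $\sigma^*$ is its own value of $\sigma$.*

*Proof.* The breakpoints of the first four terms of (2.2) cut $R$ into rectangles on which $\Psi_e$ is concave. We examine their corners.

At a main point and for small $\varepsilon$, the maxima defining the three occurrences of $J$ are attained at $h=i$, $h=j$ and $h=4(i-j)$. Hence
$$\begin{aligned}\Psi_e(\gamma i,j)={}&3\gamma i^2+2i(\gamma i+\tau\xi_u)-\delta i^2+4j^2+2j\tau\eta_v\\&-2(i-j)^2-4(i-j)(\varepsilon i+\xi_u-\gamma\eta_v)+2\theta_e^2\\={}&2\gamma^2i^2+4\gamma ij+2j^2+4\theta_e(\gamma i+j)+2\theta_e^2\ =\ 2\sigma^2 .\end{aligned}$$

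As $\varepsilon\to0$, each of the finitely many other corners tends to a point $(p,q)$ with a half-integer coordinate. Since $\frac18J(4z)\le2z^2$, the limit of $\Psi_e-2\sigma^2$ at that corner is at least
$$3\|p\|-4\|p\|^2+3\|q\|-4\|q\|^2\ \ge\ \|p\|+\|q\|\ \ge\ \tfrac12 .$$
So $\Psi_e>2\sigma^2$ at these corners when $\varepsilon$ is small.

Now write
$$\Psi_e-4\sigma^*\sigma+2(\sigma^*)^2=(\Psi_e-2\sigma^2)+2(\sigma-\sigma^*)^2.$$
The right side is zero at the chosen main point and positive at every other corner, for every $e$. The left side is concave on each rectangle, so it is positive at all remaining points as well. $\square$

**Proposition 2.5.** *There is a constant $C$ such that, for $1\le k\le N$, the following unit-weight networks with at most $CN$ vertices exist:*

(i) *for $l=1$, a planar network with cyclomatic number $5k-4$;*

(ii) *for $l=N$, a network with at most $CkN$ edges.*

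*Each has $kl(N+1)^2$ facilities, with distinct centers and distinct radii, each of which is the unique extensive 1-median for some price.*

*Proof.* We build a scheme with the bridges $e=(s_u,t_v)$ and the numbers $\theta_e$ above. Below, "const" denotes a quantity independent of $e,p,q$.

*Step 1. The nonlinear terms.* Consider a convex piecewise linear function on a bounded interval, with integer slopes of size $O(N)$. It is an affine function with integer slope $O(N)$ plus $O(N)$ terms $(a-z)^+$: repeat each breakpoint as many times as its jump in slope. The same holds with terms $(z-a)^+$.

Apply this to the first five terms of (2.2), each on an interval that covers its arguments for all $e$. The first four terms give left clients with tables $0,-\tau\xi_u$ and right clients with tables $0,-\tau\eta_v$. The fifth gives middle clients, because
$$-(p-q+\xi_u-\gamma\eta_v-a)^+=\min\{a-\xi_u-p,\ -\gamma\eta_v-q\}+q+\gamma\eta_v .$$
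All jumps in the slope of $\frac18J(4z)$ equal 1. These middle clients thus have distinct parameters, and we put them on one arc.

On $R$, the terms of these $O(N)$ clients sum to
$$\Psi_e-\chi p-\chi'q+b_e.$$
Here $\chi,\chi'$ are integers of size $O(N)$ independent of $e$, and $b_e$ depends only on $e$.

*Step 2. A constant for each bridge.* We add clients that contribute numbers $c_e$, to be chosen in Step 3. Let $M$ be sufficiently large in terms of these numbers.

In case (i), write $c_u$ for $c_{(u,1)}$. Add two left clients with tables $c_u+Mu$ and $-Mu$, and with parameters so large that their terms are positive on $R$. They contribute $c_e-2p+\text{const}$.

In case (ii), add for each $u'\in\{1,\dots,k\}$ a middle client on its own arc, with term
$$\min\{Y_u-p,\ c_{(u',v)}-q\},\qquad Y_{u'}=M,\quad Y_u=-M\ \ (u\ne u').$$
On $R$ these clients contribute $c_e-q-(k-1)p+\text{const}$.

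In both cases, the number of new clients and their coefficients of $p$ and $q$ do not depend on the $c_e$. Absorb these coefficients into $\chi,\chi'$. Then add $|\chi-\chi'|$ clients with term $(\gamma N-p)^+$ or $(N-q)^+$, so that afterwards $\chi=\chi'$. Let $W_0=O(N)$ be the number of clients so far.

*Step 3. Confining the minimum to $R$.* Put $\omega:=W_0+|\chi|+8N+5$. Add $\omega$ clients for each of the four terms
$$(-p)^+,\qquad(\gamma N-p)^+,\qquad(-q)^+,\qquad(N-q)^+ .$$
Choose $c_e:=-b_e-(\chi+\omega)\theta_e$. Then on $R$,
$$\Phi_e=\Psi_e+(\kappa-\chi-\omega)\sigma+\text{const}.$$

Given a main point with value $\sigma^*$, take $\kappa:=\chi+\omega-4\sigma^*$. We have $W_0+1\le\kappa\le2\omega-1$, so $\kappa$ is admissible.

Every client term has slopes in $[-1,0]$ in each variable. Thus the slope of $\Phi_e$ in $p$ is at most $\kappa-2\omega<0$ for $p<0$, and at least $\kappa-W_0>0$ for $p>\gamma N$. The same argument applies to $q$, so all minimizers lie in $R$.

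By Lemmas 2.4 and 2.2, the main point gives the unique extensive 1-median for the price $2\kappa$. By (2.1), different main points give different radii and different centers.

*Step 4. The networks $S$ and $T$.* In case (i), let $T$ be a single vertex. The five left tables, in the order
$$c_u+Mu,\qquad 0,\qquad -\xi_u,\qquad -\tau\xi_u,\qquad -Mu,$$
satisfy the hypothesis of Lemma 2.3. Let $S$ be the resulting network, and draw $T$ in its outer face. The network of the scheme is planar. The grid has cyclomatic number $4(k-1)$, and the $k$ bridges together with the one arc add $k$.

In case (ii), each side has at most $k+3$ tables, and we use complete bipartite graphs. This gives $O(kN)$ edges. In both cases there are $O(N)$ vertices. $\square$

We arrive at the main result.

**Theorem 2.6.** *Let $n$ be sufficiently large and $n\le m\le\binom n2$. The largest value of $D(G)$ over networks with $n$ vertices and $m$ edges is $\Theta((m-n+1)n^2)$.*

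*More precisely, some such network with unit weights has $\Omega((m-n+1)n^2)$ facilities, with distinct centers and distinct radii, each of which is the unique extensive 1-median for some price. If $m\le3n-6$, this network can be chosen planar.*

*Proof.* The upper bound is Proposition 2.1. For the lower bound put $N:=\lfloor n/C\rfloor$ and $\nu:=m-n+1$.

If $\nu\le2n$, use Proposition 2.5(i) with $k=\min\{N,\lceil\nu/5\rceil\}$. Otherwise use Proposition 2.5(ii) with $k=\min\{N,\lfloor\nu/n\rfloor\}$. In both cases the network has at most $n$ vertices and cyclomatic number at most $\nu$, and $kl(N+1)^2=\Omega(\nu n^2)$.

To reach exactly $n$ vertices, add leaves to $S$ in the scheme. This does not change $\Phi$. To reach exactly $m$ edges, add edges longer than twice the largest distance between vertices. Distances between vertices do not change. An interior point of a new edge is farther from every vertex than its nearer endpoint is, so it is never an optimal center.

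If $m\le3n-6$, then we used case (i), and the new edges can be taken from a triangulation of the planar network. $\square$

In particular, the order $mn^2$ in [11] cannot be reduced when $m\ge2n$. With unit weights, a change of price alone can move the optimal center through $\Theta(n^2)$ points of a network with one cycle, $\Theta(n^3)$ points of a planar network, and $\Theta(n^4)$ points of a dense network.

## 3. ON TREE GRAPHS

Proposition 2.1 gives $D(G)\le3n^2$ on trees. To attain this order, we make the optimal center travel back and forth along a path.

For $N\ge2$, take a path $u_0,\dots,u_N$ with unit lengths and weights, called the *spine*. Attach to each $u_i$ a *light* leaf of weight 1 by an edge of length $2N^2+1$. For $j=0,\dots,N$, attach a leaf $z_j$ by an edge of length $(j+1)N$, to $u_0$ if $j$ is even and to $u_N$ if $j$ is odd. Give $z_N$ weight $N$ and every other $z_j$ weight $2N$. Then
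$$w_{z_j}+w_{z_{j+2}}+\cdots=(N-j+1)N. \tag{3.1}$$

**Proposition 3.1.** *For each $t=0,\dots,N^2-1$, the function $g$ of this tree coincides on $[N+t,N+t+1]$ with an affine function of slope $-2(N^2+N-t)$ that nowhere exceeds $g$.*

*Proof.* Write $t=(j-1)N+i$ with $1\le j\le N$ and $0\le i<N$, and let $0<\lambda<1$. Let $x$ be the spine point at distance $i+\lambda$ from the end that carries $z_{j-1}$, and let $r:=N+t+\lambda$.

Then $d(x,z_{j-1})=r$. The vertices outside the ball are exactly the light leaves and $z_j,\dots,z_N$. By (3.1), their weights on the side of $x$ containing $z_j$ and on the opposite side are, respectively,
$$A=(N-j+1)N+(N-i)=N^2+N-t,\qquad B=(N-j)N+i+1 .$$
Hence $0<A-B=2N-2i-1<w_{z_{j-1}}$.

Set $y_v:=w_v$ outside the ball, $y_{z_{j-1}}:=A-B$, and $y_v:=0$ elsewhere. Each side of $x$ has $y$-weight $A$, so $x$ minimizes $\sum_v y_vd(v,\cdot)$. For $\alpha=2A$, inequality (1.1) is an equality at $(x,r)$. Thus $(x,r)$ minimizes $F_{2A}$ for every $\lambda\in(0,1)$. By continuity, $2Ar+g(r)$ attains its global minimum on the whole interval. $\square$

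**Theorem 3.2.** *The largest value of $D(G)$ over weighted trees with $n$ vertices is $\Theta(n^2)$. The lower bound holds on caterpillars with integer weights at most $n$, on which $g$ has $\Omega(n^2)$ linear pieces.*

*Proof.* Take $N=\lfloor n/3\rfloor-1$, and add at most two leaves of unit length and weight at $u_1$ to reach $n$ vertices. They lie in all the balls considered above, so Proposition 3.1 still holds.

For $1\le t<N^2$, the price $2(N^2+N-t)+1$ lies strictly between the absolute values of two consecutive slopes. Its only optimal radius is therefore $N+t$, and $D(G)\ge N^2-1$. $\square$

This affects Algorithm 1 of [11], which increases $r$ and updates the slope of $\alpha r+g(r)$ until it is nonnegative. The analysis there charges iterations to vertices that reach the border of the ball. In our tree, the slope also changes whenever the center passes a spine vertex. For $\alpha=1$, all $N^2$ pieces precede the optimal radius, so any procedure that visits the pieces one by one takes $\Omega(n^2)$ steps.

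Hence the argument given for [11, Theorem 3.5] does not establish linear time for general weights. We do not rule out a different linear-time algorithm.

**Example 3.3.** Let $N=2$. For $r=2,3,4,5,6$, optimal centers are $u_0,u_1,u_2,u_1,u_0$, and $g(r)=48,36,26,18,12$. The prices $11,9,7$ have the optimal radii $3,4,5$.

## 4. ON PLANAR GRAPHS

The preceding bounds concern methods that cover all prices or visit all pieces of $g$. We now consider arbitrary algorithms for one price, on a word RAM.

In the *shift problem*, we are given a connected network $S$ with integer lengths, distinct sources $s_1,\dots,s_k$, vertices $\pi_0,\dots,\pi_h$, the distances $d_{uj}:=d_S(s_u,\pi_j)$, and nonempty finite sets $X_0,\dots,X_h\subset\mathbb Z$. We ask whether some index $u$ and integer $p$ satisfy
$$p-d_{uj}\in X_j\qquad\text{for all } j.$$
Put $M:=\sum_j|X_j|$.

**Proposition 4.1.** *The shift problem reduces in linear time to computing $\min F_\alpha$ on a unit-weight network, with $\alpha=4M+2$. The network consists of $S$, a vertex $t$ adjacent to the sources, and $6M+4$ further vertices, each adjacent only to $t$, to one $\pi_j$, or to both. Its lengths are integers bounded by a fixed polynomial in the input size and the largest absolute value in the input.*

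*Proof.* We build a scheme with $T=\{t\}$ and bridges $(s_u,t)$. Every middle client has its own arc.

For each $j$ and $c\in X_j$, write $z=p-d_{uj}$ and add six clients whose terms sum, up to a known constant, to
$$2(c-z)^++2(-q)^++\min\{c-1-z,-q\}+\min\{c+1-z,-q\}.$$
After adding $2(z+q)$, this expression is nonincreasing in $q$ for $q<0$ and nondecreasing for $q>0$. At $q=0$ it equals
$$2c+2(z-c)^+-(z-c+1)^+-(z-c-1)^+=2c-(1-|z-c|)^+ .$$

Let $P$ be the largest of the numbers $|c+d_{uj}|$ with $c\in X_j$. Add four clients whose terms sum to
$$(-P-p)^++(P-p)^++2(-q)^+.$$
After adding $p+q$, this becomes $P+(|p|-P)^++|q|$.

Now $n_S=n_T=2M+2$ and $n_M=2M$, so $\kappa:=2M+1$ is admissible. Set
$$\theta_u:=-\frac2\kappa\sum_j|X_j|\,d_{uj}.$$
Then $\kappa(p+q+\theta_u)$ is exactly the sum of the linear expressions added above. Consequently, with a known constant,
$$\min_q\Phi_u(p,q)=\text{const}+(|p|-P)^+-\sum_j\sum_{c\in X_j}(1-|p-d_{uj}-c|)^+ .$$

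This function is linear between consecutive integers. At an integer $p$, the double sum counts the indices $j$ with $p-d_{uj}\in X_j$, and it is zero if $|p|>P$. So the answer is positive exactly when $\min\Phi=\text{const}-(h+1)$.

Apply Lemma 2.2 with an integer $\Delta$, and multiply all lengths by $2\kappa$ to make them integers. $\square$

The next proof uses the width reduction of Schuler [15] and an encoding of assignments by residues, as in Stockmeyer and Meyer [17]. The residues leave enough freedom to meet the monotonicity condition of Lemma 2.3.

**Theorem 4.2.** *Let $0<\varepsilon<1$. Suppose that $\min F_\alpha$ can be computed in $O(n^{2-\varepsilon})$ time on planar networks with unit weights, polynomially bounded integer lengths and an integer price. Then satisfiability of CNF formulas with $N$ variables and $N^{O(1)}$ clauses of arbitrary width can be decided in $2^{(1-\varepsilon/2)N+o(N)}$ time.*

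*Proof.* Let the formula have $h$ clauses, none containing a variable twice, and put $w:=\lceil\sqrt N\rceil$. While some clause has more than $w$ literals, choose $w$ of them and branch. Either replace the clause by these literals, or set all of them to false and simplify.

A branch makes at most $h$ choices of the first kind and at most $w$ of the second. We obtain at most $\binom{h+w}{w}=2^{o(N)}$ formulas of width at most $w$, and the input is satisfiable exactly when one of them is. Consider one of them as a formula in the original variables, and let $h$ now denote its number of clauses.

Number the assignments of the first half of the variables by $u=1,\dots,k$, where $k=2^{\lceil N/2\rceil}$. Let $b_{uj}=1$ if assignment $u$ satisfies clause $j$, and $b_{uj}=0$ otherwise.

Split the second half into groups of $b:=\lceil N^{1/4}\rceil$ variables, the last one possibly smaller. The modulus of the $i$-th group is the least power of the $i$-th prime that is at least $2^b$. The moduli are pairwise coprime and at most $2^bN^{O(1)}$.

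An integer $z$ *encodes* the assignment that gives each group the last bits of the residue of $z$ for its modulus. Let $Q=2^{N/2+o(N)}$ be the product of all moduli. By the Chinese remainder theorem, every assignment of the second half is encoded by some $z\in[0,Q)$. Whether the encoded assignment satisfies clause $j$ depends only on $z$ modulo $Q_j$, where $Q_j=2^{o(N)}$ is the product of the moduli of the at most $w$ groups that meet the clause.

Put $U:=2\max_jQ_j$ and $Y^0_u:=0$. For $j=1,\dots,h$, choose integers $Y_u^j$ with
$$Y^j_u\equiv-b_{uj}\pmod{2Q_j},\qquad (k-u)U<Y^j_u-Y^{j-1}_u\le(k-u+1)U .$$
The differences decrease in $u$, and $0\le Y_u^j\le hkU$.

Let $X_0:=\{0,2,\dots,2Q-2\}$. For $j\ge1$, let $X_j$ consist of the integers in $[-hkU,2Q]$ that are odd, or that equal $2z$ for some $z$ encoding an assignment that satisfies clause $j$.

For $p=2z\in X_0$, the number $p-Y^j_u$ lies in this interval and is congruent to $2z+b_{uj}$ modulo $2Q_j$. It therefore belongs to $X_j$ exactly when assignment $u$ or the assignment encoded by $z$ satisfies clause $j$. So the formula is satisfiable exactly when some $u,p$ satisfy $p-Y_u^j\in X_j$ for all $j\ge0$.

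Lemma 2.3, with an integer $Z$, gives a planar network $S$ in which $d_{uj}=Y^j_u+B_j$ for known integers $B_j$. Replace $X_j$ by $X_j-B_j$ and apply Proposition 4.1. The resulting network is planar, because $t$ can be drawn in the outer face of $S$. It has $n=2^{N/2+o(N)}$ vertices and polynomially bounded lengths, and it is built in $2^{N/2+o(N)}$ time. Running the assumed algorithm for each of the $2^{o(N)}$ formulas gives the stated bound. $\square$

These instances are unweighted $k$-centrum problems, which [10] solves in $O(n^2\log n)$ time on planar networks. That exponent is therefore optimal unless general CNF satisfiability admits the speedup in Theorem 4.2.

Finally, we consider networks that are one vertex away from a forest. In 3SUM we are given sets $A,B,C$ of $N$ polynomially bounded integers, and we ask whether $a+b=c$ for some $a\in A$, $b\in B$, $c\in C$.

**Theorem 4.3.** *The 3SUM problem reduces in $O(N\log N)$ time to computing $\min F_\alpha$ on a unit-weight network with $O(N)$ vertices that becomes a forest when one vertex is deleted.*

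*Proof.* Take an integer $U>\max_{b\in B}|b|$. Let $S$ be a path with $\pi_0$ at position $0$, with $\pi_1$ at position $2U$, and with a source at position $U+b$ for each $b\in B$. Put $X_0:=\{2a:a\in A\}$ and $X_1:=\{2c:c\in C\}$.

The equations $p-U-b=2a$ and $p-U+b=2c$ have a common solution exactly when $a+b=c$. Apply Proposition 4.1. Deleting $t$ leaves a caterpillar and isolated vertices. $\square$

A near-linear algorithm on these networks would thus give one for 3SUM. The subquadratic algorithms in [3, 4] are far from that.

## 5. CONCLUSIONS

The smallest set that contains an extensive 1-median for every price has worst-case size $\Theta((m-n+2)n^2)$. Unit weights attain this order as soon as one cycle is allowed, and planarity does not reduce it. The dominating set of [11] can therefore be improved in order only when $m=n+o(n)$.

For a single price, our results are reductions and not unconditional time bounds. It remains open whether the planar problem has a truly subquadratic algorithm. We also do not know whether unit-weight outerplanar networks can require $\Omega(n^3)$ candidates.

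## REFERENCES

[1] A. Abboud, V. Cohen-Addad, P.N. Klein, *New hardness results for planar graph problems in P and an algorithm for sparsest cut*, Proc. STOC 2020; arXiv:2007.02377.

[2] A. Abboud, S. Dahlgaard, *Popular conjectures as a barrier for dynamic planar graph algorithms*, Proc. FOCS 2016.

[3] J. Alman, V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783 (2026).

[4] K. Bringmann, E. Gorbachev, *Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations*, arXiv:2612.27091 (2026).

[5] S. Cabello, *Subquadratic algorithms for the diameter and the sum of pairwise distances in planar graphs*, Proc. SODA 2017; arXiv:1702.07815.

[6] H.-C. Chang, T. Ophelders, *Planar emulators for Monge matrices*, Proc. CCCG 2020.

[7] J. Halpern, *Finding minimal center-median convex combination (cent-dian) of a graph*, Management Sci. **24** (1978), 535–544.

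[8] P. Hansen, M. Labbé, J.-F. Thisse, *From the median to the generalized center*, RAIRO Rech. Opér. **25** (1991), 73–86.

[9] J.N. Hooker, R.S. Garfinkel, C.K. Chen, *Finite dominating sets for network location problems*, Oper. Res. **39** (1991), 100–118.

[10] J. Kalcsics, S. Nickel, J. Puerto, A. Tamir, *Algorithmic results for ordered median problems*, Oper. Res. Lett. **30** (2002), 149–158.

[11] T.H.N. Nhan, N.T. Hung, K.T. Nguyen, *The extensive 1-median problem with radius on networks*, Opuscula Math. **44** (2024), 135–149.

[12] S. Nickel, J. Puerto, *A unified approach to network location problems*, Networks **34** (1999), 283–290.

[13] W. Ogryczak, A. Tamir, *Minimizing the sum of the k largest functions in linear time*, Inform. Process. Lett. **85** (2003), 117–122.

[14] W. Ogryczak, M. Zawadzki, *Conditional median: a parametric solution concept for location problems*, Ann. Oper. Res. **110** (2002), 167–181.

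[15] R. Schuler, *An algorithm for the satisfiability problem of formulas in conjunctive normal form*, J. Algorithms **54** (2005), 40–44.

[16] P.J. Slater, *Centers to centroids in graphs*, J. Graph Theory **2** (1978), 209–222.

[17] L.J. Stockmeyer, A.R. Meyer, *Word problems requiring exponential time*, Proc. STOC 1973, 1–9.
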